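# Regular ω-Languages Are Properly Learnable in Polynomial Time as Prophetic Multiplicity Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Strongly unambiguous Büchi automata (SUBAs) are known to be learnable in polynomial time with hypotheses that are mod-2 multiplicity automata. Such hypotheses need not denote ω-languages at all. We introduce *prophetic multiplicity automata* (PMAs), which combine a reverse deterministic transition system with a multiplicity automaton over the rationals. Every regular ω-language has a unique minimum PMA. It is at most quadratically larger than any SUBA for the language and may be exponentially smaller, although it may be exponentially larger than a deterministic automaton. We show that the minimum PMA can be learned in time polynomial in its size and the length of the counterexamples, using membership queries and *proper* equivalence queries. The key step is a polynomial time test of whether a candidate denotes an ω-language. Minimization, inclusion and the model checking of Markov chains also take polynomial time for PMAs. The choice of field is essential: modulo 2 the test is PSPACE-hard, and proper polynomial time learning is impossible unless P = NP.

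**2012 ACM Subject Classification** Theory of computation → Automata over infinite objects

**Keywords and phrases** Automata learning, Proper equivalence queries, Regular ω-languages, Multiplicity automata, Canonical forms, Saturation

## 1 Introduction

Automata learning is useful in verification because its hypotheses can be put to work. Each conjecture of Angluin's algorithm $\mathbf{L}^*$ [1] is a DFA that can be handed to a model checker, and the last one is the canonical DFA of the target. One would like the same for regular ω-languages, which are needed to express liveness and fairness. This calls for a succinct canonical representation, together with a polynomial time learner all of whose conjectures are legal instances of it. Such a learner is called *proper*.

Angluin, Antonopoulos and Fisman [2] obtained succinctness and polynomial time. They encode the word $uv^\omega$ as $u\$v$ and learn the resulting language of finite words as a multiplicity automaton over GF(2), in time polynomial in the size of a SUBA for the target. Their learner is not proper. A conjecture may accept $u\$v$ and reject $u\$vvv$, and then it describes no ω-language.

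Removing such inconsistencies is known as the *saturation* problem, and it is a real obstacle. Bohn, Li, Löding and Schewe [10] showed that, even for DFAs reading $u\$v$, saturation is PSPACE-complete and no proper polynomial time learner exists unless P = NP.

We show that properness can nevertheless be achieved at the size of SUBAs. Two changes are needed. We list the classes of the *left* congruence of the language explicitly, and we use a multiplicity automaton over $\mathbb{Q}$, rather than GF(2), to compute the class of $v^\omega$ from $v$. We call the result a prophetic multiplicity automaton.

Every regular ω-language has a canonical minimum PMA (Theorem 5). Our main result is that this PMA is properly learnable in polynomial time, with fewer equivalence queries than its size (Theorem 13). A SUBA with $n$ states yields a PMA of size $O(n^2)$, and an LTL formula yields one of singly exponential size (Theorem 7). If either of the two changes is undone, proper polynomial time learning becomes impossible unless P = NP (Theorem 6).

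The main difficulty is to check that a candidate gives the same answer on $v$ and $v^k$ for all $v$ and $k$. This is an identity of unbounded degree on a matrix semigroup that may have exponentially many elements. We show that it suffices to check it on words that generate a certain lattice over the *integers* (Lemma 10). The reason is that the identity for a prime exponent $p$ becomes linear modulo $p$, and integer generators remain generators modulo every prime. This gives a polynomial time test with short witnesses (Theorem 9).

In §2 we define PMAs, and in §3 we describe the learning framework and related work. The negative result is in §4 and the size comparisons are in §5. The test is given in §6 and the learning algorithm in §7. In §8 we show how PMAs can be used in verification, and we conclude in §9.

## 2 Prophetic Multiplicity Automata

Let $\Sigma$ be a finite alphabet. A word is *ultimately periodic* if it has the form $uv^\omega$ with $u\in\Sigma^*$ and $v\in\Sigma^+$. A path of a nondeterministic Büchi automaton (NBA) is *final* if it visits final states infinitely often, wherever it starts. A *SUBA* is an NBA in which no ω-word labels two final paths [11, 14].

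A *multiplicity automaton* (MA) of dimension $d$ over a field consists of a row vector $\alpha$, a $d\times d$ matrix $\mu(a)$ for each letter $a$, and a column vector $\beta$. It computes the function $w\mapsto\alpha\mu(w)\beta$, where $\mu$ is extended multiplicatively. We use the fields $\mathbb{Q}$ and GF(2), with rationals written in binary. The following facts are standard; see [9].

▶ **Fact 1.** *Sums and pointwise products of MAs of dimensions $d$ and $d'$ have MAs of dimensions $d+d'$ and $dd'$. Given an MA of dimension $d$, one can compute in polynomial time*

- *a shortest word with nonzero value, if one exists, and its length is less than $d$;*
- *words $u_1,\dots,u_r$ such that the vectors $\alpha\mu(u_j)$ form a basis of the span of all vectors $\alpha\mu(u)$.*

*The least dimension in which functions $f_1,\dots,f_n$ can be computed with common $\alpha$ and $\mu$ is the dimension of the span of the functions $s\mapsto f_i(st)$, for $i\le n$ and $t\in\Sigma^*$. A representation of that dimension is unique up to a change of basis.*

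For an ω-language $L$, let $(L)_{\$}=\{u\$v \mid uv^\omega\in L\}$. A set $K\subseteq\Sigma^*\$\Sigma^+$ is *saturated* if membership of $u\$v$ depends only on $uv^\omega$. Equivalently, membership is invariant under the *shift* from $u\$av$ to $ua\$va$ and the *power* from $u\$v$ to $u\$v^k$. Indeed, shifts bring two encodings of the same word to a common prefix, after which their periods have a common power.

▶ **Theorem 2** (Calbrix, Nivat and Podelski [13]). *A set $K\subseteq\Sigma^*\$\Sigma^+$ equals $(L)_{\$}$ for some regular ω-language $L$ if and only if it is regular and saturated. In that case $L$ is unique.*

A *candidate* is a tuple $\mathcal{P}=(X,\cdot,I,\alpha,\mu,(\beta_x)_{x\in X})$. Here $X$ is a finite set of *classes*, $I\subseteq X$, and $a\cdot x\in X$ for every letter $a$ and class $x$. Words act from right to left, so that $\varepsilon\cdot x=x$ and $(au)\cdot x=a\cdot(u\cdot x)$. The remaining components form an MA with one output $f_x(v)=\alpha\mu(v)\beta_x$ for each class. The *size* of $\mathcal{P}$ is $|X|$ plus the dimension of this MA. When $\mathcal{P}$ is the input of an algorithm, the running time is also allowed to depend polynomially on the bit lengths of its entries.

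▶ **Definition 3.** *A candidate is* valid, *and is then called a* prophetic multiplicity automaton, *if the following hold.*

- **(V1)** *Every $f_x(\varepsilon)$ is $0$. For each $v\in\Sigma^+$ there is a class $\lambda(v)$ such that $f_x(v)$ is $1$ for $x=\lambda(v)$ and $0$ otherwise.*
- **(V2)** *$\lambda(av)=a\cdot\lambda(va)$ for all $a\in\Sigma$ and $v\in\Sigma^*$.*
- **(V3)** *$\lambda(v^k)=\lambda(v)$ for all $v\in\Sigma^+$ and $k\ge1$.*

The field is $\mathbb{Q}$ unless we speak of a *mod-2-PMA*. One may think of $\lambda(v)$ as the state in which the final path on $v^\omega$ begins. The next two results hold over both fields.

▶ **Lemma 4.** *For every PMA $\mathcal{P}$, the class $\Lambda(uv^\omega)=u\cdot\lambda(v)$ depends only on the word $uv^\omega$. There is a unique regular ω-language $[\![\mathcal{P}]\!]$ whose ultimately periodic words are those $w$ with $\Lambda(w)\in I$. An MA for the characteristic function of $([\![\mathcal{P}]\!])_{\$}$ can be computed in polynomial time.*

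**Proof.** By (V2) and (V3), $u\cdot\lambda(v)$ is invariant under shifts and powers.

Let $d$ be the dimension of $\mathcal{P}$. The rows $(f_x(st))_{t,x}$, for $s\in\Sigma^*$, have entries in $\{0,1\}$ and lie in a space of dimension at most $d$. There are thus at most $2^d$ distinct rows, so each set $\lambda^{-1}(x)$ is regular. The sets $\{u\mid u\cdot x\in I\}$ are regular too, and Theorem 2 applies.

The required MA computes $\sum_x[u\cdot x\in I]\,f_x(v)$ on $u\$v$, where $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise. While reading $u$ it maintains the vector $([u\cdot x\in I])_{x}$, which each letter updates linearly. After the separator it runs one copy of $\mu$ for each class. ◀

The *left congruence* of $L$ relates two ultimately periodic words $w$ and $w'$ if $uw\in L\iff uw'\in L$ for every $u\in\Sigma^*$. Let $X_L$ be its set of classes. For $x\in X_L$ let $f^L_x(v)=[v\neq\varepsilon\text{ and }v^\omega\in x]$. Let $W_L$ be the span of the functions $s\mapsto f^L_x(st)$, for $x\in X_L$ and $t\in\Sigma^*$. We put
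$$n(L)=|X_L|,\qquad d(L)=\dim W_L .$$

▶ **Theorem 5.** *Let $L$ be a regular ω-language. Every PMA for $L$ has at least $n(L)$ classes and dimension at least $d(L)$. Some PMA for $L$ attains both bounds, and it is unique up to a renaming of the classes and a change of basis.*

**Proof.** Fix an NBA for $L$. The class of a word is determined by the set of states from which it is accepted, so $X_L$ is finite. The class of $v^\omega$ is determined by the pairs of states that $v$ connects, and by those it connects through a final state. Hence each $f^L_x$ is the characteristic function of a regular language, and $d(L)$ is finite.

Take $X_L$ with the action $a\cdot[w]=[aw]$, let $I$ consist of the classes contained in $L$, and compute the functions $f^L_x$ in dimension $d(L)$. This is a PMA for $L$.

In any PMA for $L$ we have $\Lambda(uw)=u\cdot\Lambda(w)$, so words with the same value of $\Lambda$ are congruent. Therefore $|X|\ge n(L)$. Moreover each $f^L_x$ is a sum of outputs of the PMA, so the dimension is at least $d(L)$. If $|X|=n(L)$, then $\Lambda$ identifies $X$ with $X_L$, respecting the action, the set $I$ and the outputs. Uniqueness follows from Fact 1. ◀

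## 3 Proper Learning of Regular ω-Languages

A learner for an unknown regular ω-language $L$ may ask two kinds of questions. A *membership query* (MQ) asks whether $uv^\omega\in L$, with $u$ and $v$ written out in full. An *equivalence query* (EQ) presents a hypothesis. The teacher either confirms it or returns an arbitrary pair $(u,v)$ such that the hypothesis misclassifies $uv^\omega$.

Fix a class of representations. A learner is *proper* if all its hypotheses belong to that class. It runs in *polynomial time* if, at every moment, the time spent is polynomial in $|\Sigma|$, the size of the smallest representation of $L$, and the length of the longest counterexample so far. All learners in this paper are deterministic.

Maler and Pnueli [22] gave a proper polynomial time learner for deterministic weak automata, which are not fully expressive. Farzan et al. [17] learn all regular ω-languages, at a cost governed by the DFA for $(L)_{\$}$. That DFA can be exponentially larger than a SUBA [2]. Angluin and Fisman [4] learn families of DFAs (FDFAs), and mod-2 MAs for $(L)_{\$}$ are learned and studied in [2, 3]. In these three works the hypotheses need not be saturated.

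The closest work on saturation is that of Bohn et al. [10]. In addition to the hardness results quoted above, they give a polynomial time test for FDFAs that are only required to be consistent on *normalized* pairs. They use it for passive learning. Their test inspects one word for each state of a progress DFA, so it does not apply to an MA, whose DFA may be exponentially large.

A PMA can also be viewed as a Wilke algebra [24] whose semigroup is given by generating matrices instead of a multiplication table. Rational MAs with values in $\{0,1\}$ were studied by Kiefer and Widdershoven [19].

## 4 A Negative Result for Mod-2 Hypotheses

We first show why PMAs are defined as they are. The proof adapts the reduction of Bohn et al. [10]. Its cycle of automata goes back to Cho and Huynh [16].

▶ **Theorem 6.** *Validity of candidates over GF(2) is PSPACE-hard. Unless P = NP, neither of the following classes has a proper polynomial time learner:*

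1. *mod-2-PMAs;*
2. *MAs, over $\mathbb{Q}$ or over GF(2), that compute the characteristic function of some $(L)_{\$}$.*

**Proof.** Let $\mathcal{D}_0,\dots,\mathcal{D}_{p-1}$ be DFAs over $\{0,1\}$. By repeating one of them we may assume that $p$ is an odd prime. Indices are taken modulo $p$. Form their disjoint union and add a letter $\#$. It leads from each accepting state of $\mathcal{D}_i$ to the initial state of $\mathcal{D}_{i+1}$, and is undefined elsewhere.

If $v$ contains $\#$, let $N_i(v)$ be the number of states of $\mathcal{D}_i$ fixed by $v$. Otherwise let $N_i(v)=0$. A word containing $\#$ has at most one image on $\mathcal{D}_i$, so $N_i(v)\in\{0,1\}$. An MA of polynomial dimension computes $N_i$ by recording a starting state, the current state, and whether $\#$ has occurred. Write $|v|_\#$ for the number of occurrences of $\#$ in $v$. We make three observations.

- (a) $N_i(av)=N_{i+|a|_\#}(va)$, since $a$ maps the fixed states of $av$ bijectively to those of $va$.
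- (b) If $p$ divides $|v|_\#$, then $N_i(v^k)=N_i(v)$. If $v$ contains $\#$, it maps $\mathcal{D}_i$ into itself with at most one image, and both values say that $v$ is defined on that image.
- (c) If $p$ does not divide $|v|_\#$, then $N_i(v)=0$. In this case $N_i(v^p)=1$ only if the DFAs accept a common word, because a closed path on $v^p$ reads each block between consecutive $\#$'s of $v^\omega$ in all $p$ DFAs.

For class 1 put $f(u\$v)=\sum_iN_i(v)\bmod 2$. For class 2 put $f(u\$v)=N_{|u|_\#}(v)$. In both cases $f$ is $0$ outside $\Sigma^*\$\Sigma^+$ and has an MA of polynomial dimension. Let $g(u\$v)=f(u\$v^p)$. The support of $g$ is regular, and by (a) and (b) it is saturated. So $g$ is the characteristic function of $(L)_{\$}$ for a regular ω-language $L$.

If the DFAs have no common word, then $f=g$ by (b) and (c). If they all accept $w$, then
$$f(\$\,w\#)=0\qquad\text{and}\qquad f(\$\,(w\#)^p)=1. \tag{1}$$

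Consider the candidate over GF(2) with $X=\{0,1\}$, the trivial action, $I=\{1\}$, $f_1=\sum_iN_i$ and $f_0(v)=[v\ne\varepsilon]-f_1(v)$. It is valid exactly when the DFAs have no common word. That problem is PSPACE-hard [20], which proves the first claim.

Now suppose that one of the two classes has a proper polynomial time learner. Given a CNF formula with $m$ variables, let $\mathcal{D}_i$ accept the words in $\{0,1\}^m$ that satisfy the $i$-th clause. Put $\ell=p(m+1)+1$. If the formula is unsatisfiable, then $L$ has a representation of polynomial size in the class. Let $T$ be the learner's time bound for that size and for counterexamples of length at most $\ell$.

Run the learner for $T$ steps, answering MQs by $g$. At an EQ, obtain an MA $h$ for the encoded language of the hypothesis, using Lemma 4 for class 1. Find a shortest word $z$ with $h(z)\neq f(z)$.

- If there is no such word of length at most $\ell$, report *unsatisfiable*.
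- Otherwise, if $f(z)\ne g(z)$, report *satisfiable*.
- Otherwise return $z$ as a counterexample.

If time runs out, report *satisfiable*.

Every answer given to the learner is correct for $L$, so every $h$ is saturated. A saturated $h$ cannot agree with both values in (1), so a report of the first kind is correct. If the formula is unsatisfiable, then $f=g$, and the learner reaches a report of the first kind within $T$ steps. Thus satisfiability is decided in polynomial time. ◀

## 5 Size Comparisons for PMAs

To cover LTL directly we allow $k\ge 1$ sets of final states, and call a path final if it visits each set infinitely often. SUBAs are the case $k=1$. The treatment of periods below follows Bousquet and Löding [11].

▶ **Theorem 7.** *Let $L$ be accepted by an automaton with $n$ states and $k$ sets of final states, in which no word labels two final paths. Then $n(L)\le n+1$ and $d(L)\le 2^kn^2+2$.*

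**Proof.** Delete the states at which no final path begins, and let $Q$ be the set of remaining states. A state now has at most one predecessor on each letter, since two predecessors would give two final paths on one word. Let $X=Q\cup\{\bot\}$, and let $I$ be the set of initial states. Let $a\cdot q$ be the predecessor of $q$ on $a$, or $\bot$ if there is none, and let $a\cdot\bot=\bot$.

Define $\lambda(v)$ as the first state of the final path on $v^\omega$, or $\bot$ if there is none. Then (V2) and (V3) hold, and $uv^\omega\in L$ exactly when $u\cdot\lambda(v)\in I$.

Removing the first $|v|$ steps of the final path on $v^\omega$ leaves a final path on $v^\omega$, which must be the same path. Hence $[\lambda(v)=q]$ is the number of loops at $q$ that are labeled $v$ and enter all $k$ sets. An MA of dimension $2^kn^2$ counts these loops by recording the starting state, the current state and the sets entered. Two more dimensions compute $[v\neq\varepsilon]$, and therefore $f_\bot$. ◀

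The tableau of an LTL formula of length $m$ has $2^{O(m)}$ states and $O(m)$ sets of final states [23]. Along a final path, each state lists the subformulas true at that position, so the final path is unique. The minimum PMA of the formula therefore has size $2^{O(m)}$. Canonical forms that contain the residual automaton, such as syntactic FDFAs [4] and layered automata [15], can be doubly exponential for LTL [21].

By Theorem 7, the exponential advantages of SUBAs over FDFAs and over DFAs for $(L)_{\$}$, proved in [2], carry over to PMAs. There is a further gap between PMAs and SUBAs themselves.

▶ **Theorem 8.** *There are languages $L_n$ with PMAs of size $O(n^2)$ such that every SUBA for $L_n$ has at least $2^n$ states.*

**Proof.** Call a word in $\{a,b\}^*\#$ *good* if its $n$-th letter is $a$. Let $G$ be the set of good words, and let $L_n=\{a,b,\#\}^*G^\omega$. The language $G^*$ has a partial DFA with $n+1$ states. We have $v^\omega\in L_n$ exactly when $v$ contains $\#$ and fixes a state of this DFA, and that state is then unique. As in §4, this gives a PMA with two classes, the trivial action and dimension $O(n^2)$.

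Take a SUBA for $L_n$, with the action on $X=Q\cup\{\bot\}$ from Theorem 7. Call $x$ *recurrent* if for each $g\in G^*$ there is $g'\in G^*$ with $g'g\cdot x=x$. The recurrent elements are closed under $G^*$, and every element can be sent to one. Treating the elements in turn, we find $v\in G^+$ that sends all of $X$ to recurrent elements. Then $q=\lambda(v)=v\cdot q$ is recurrent. Since $v^\omega\in L_n$, the state $q$ is initial, and $v$ labels a loop at $q$ through a final state.

Suppose that $y\#\cdot q=y'\#\cdot q$ for distinct $y,y'\in\{a,b\}^n$. After exchanging $y$ and $y'$ if necessary, there is $z\in a^*$ such that $zy\#$ is good and $zy'\#$ is not. Choose $g\in G^*$ with $gzy\#\cdot q=q$. Then $gzy'\#$ also labels a loop at $q$. So the SUBA accepts $(vgzy'\#)^\omega$, which is not in $L_n$.

The $2^n$ elements $y\#\cdot q$ are therefore distinct. None of them is $\bot$, because $y\#v^\omega\in L_n$. ◀

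In the other direction, $\{a,b\}^{n-1}a\{a,b\}^\omega$ has a deterministic automaton with $n+2$ states, while its left congruence has $2^n$ classes. Thus PMAs, like SUBAs, are incomparable in size with deterministic automata.

## 6 Testing Validity in Polynomial Time

A *witness* against a candidate is a word $v$ violating (V1), a pair $av,va$ violating (V2), or a pair $v,v^k$ violating (V3).

▶ **Theorem 9.** *Validity of a candidate over $\mathbb{Q}$ can be decided in polynomial time. If the candidate is invalid, the algorithm returns a witness whose length is polynomial in the number of classes and the dimension.*

The theorem rests on two lemmas. The first uses the classical fact, due to Brauer, that in characteristic $p$ the $p$-th power map is additive modulo commutators. The importance of integrality is suggested by a theorem of Berstel and Reutenauer [8], which expresses regular cyclic languages as integer combinations of traces.

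Let $S$ be a semigroup and let $\tau:S\to\{0,1\}$. The *column* of $s\in S$ is the function $t\mapsto\tau(ts)$, where $t$ ranges over $S$ with an identity adjoined.

▶ **Lemma 10.** *Suppose that $\tau(st)=\tau(ts)$ for all $s,t\in S$. Let $B\subseteq S$ be such that every column is an integer combination of columns of elements of $B$. If $\tau(b^k)=\tau(b)$ for all $b\in B$ and $k\ge1$, then $\tau(s^k)=\tau(s)$ for all $s\in S$ and $k\ge1$.*

**Proof.** Extend $\tau$ linearly to the semigroup ring $\mathbb{Z}[S]$. For a prime $p$ and an element $r=\sum_ic_is_i$ we have
$$\tau(r^p)=\sum_{(i_1,\dots,i_p)}c_{i_1}\cdots c_{i_p}\,\tau(s_{i_1}\cdots s_{i_p}).$$
Rotating a tuple does not change its term. Since $p$ is prime, every nonconstant tuple has exactly $p$ rotations. Together with $c^p\equiv c\pmod p$, this gives
$$\tau(r^p)\equiv\sum_ic_i\,\tau(s_i^p)\pmod p. \tag{2}$$

Given $s\in S$, choose integers $c_b$ expressing its column in terms of the columns of $B$, and put $r=s-\sum_bc_bb$. Then $\tau(r)=0$, and $\tau(tr)=0$ for all $t\in S$. In particular $\tau(r^p)=\tau(r^{p-1}r)=0$. By (2),
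$$\tau(s^p)\equiv\sum_bc_b\,\tau(b^p)=\sum_bc_b\,\tau(b)=\tau(s)\pmod p .$$
Both ends lie in $\{0,1\}$, so they are equal. This holds for every $s$ and every prime $p$, and the lemma follows by factoring $k$. ◀

The second lemma finds the generators. A similar ascent through lattices is used in [12] to convert rational MAs into integer ones.

▶ **Lemma 11.** *Let a candidate over $\mathbb{Q}$ of dimension $d$ satisfy (V1), let $x\in X$, and let $S_x=\{v\in\Sigma^+\mid v\cdot x=x\}$. One can compute in polynomial time a set $B\subseteq S_x$ of words of length $O(|X|\,d^2\log(d+1))$ with the following property. For every $v\in S_x$, the function $u\mapsto f_x(uv)$ on $\Sigma^*$ is an integer combination of the functions $u\mapsto f_x(ub)$ with $b\in B$.*

**Proof.** Compute $u_1,\dots,u_r$ as in Fact 1, with $r\le d$. Put
$$c(v)=(f_x(u_1v),\dots,f_x(u_rv))\in\{0,1\}^r .$$
By the choice of the $u_j$, a linear relation among vectors $c(v_i)$ holds among the values $f_x(uv_i)$ for every $u$. Consequently it also holds among the vectors $c(av_i)$, for every letter $a$.

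We build sets $B_y$ for $y\in X$, initially empty, using a queue that initially contains the letters. To process a word $v$, let $y=v\cdot x$. If $c(v)$ is not in the lattice generated by $c(B_y)$, add $v$ to $B_y$ and put $av$ in the queue for every letter $a$. Lattice membership is decidable in polynomial time [18].

We claim that, once the queue is empty, $c(v)$ lies in the lattice of $B_{v\cdot x}$ for every $v\in\Sigma^+$. This holds for every word that was processed, and in particular for letters. Suppose that $c(v)=\sum_bn_b\,c(b)$ with integers $n_b$ and words $b\in B_{v\cdot x}$. Then $c(av)=\sum_bn_b\,c(ab)$. Each word $ab$ was processed, and $ab\cdot x=av\cdot x$. The claim follows by induction, so $B=B_x$ has the required property.

It remains to count the additions. A lattice of rank $\rho\geq 1$ generated by vectors in $\{0,1\}^r$ has covolume at least $1$ in its span. By Hadamard's inequality the covolume is at most $r^{\rho/2}$. A proper enlargement that keeps the rank divides the covolume by at least $2$. So each $B_y$ receives at most $r(1+\frac r2\log_2r)$ words. No added word is longer than the total number of additions. ◀

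**Proof of Theorem 9.** Condition (V1) says that all $f_x(\varepsilon)$ are $0$ and that the functions
$$f_x(v)^2-f_x(v)\qquad\text{and}\qquad\sum_xf_x(v)-[v\neq\varepsilon]$$
vanish. Given (V1), condition (V2) says that the functions
$$v\mapsto f_x(av)-\sum_{y\,:\,a\cdot y=x}f_y(va)$$
vanish for all $a$ and $x$. All these functions have MAs of polynomial dimension, so Fact 1 decides both conditions and gives short witnesses. Assume that they hold.

Iterating (V2) gives $\lambda(st)=s\cdot\lambda(ts)$ whenever $st\neq\varepsilon$. Taking $t=\varepsilon$ shows that every $v\in\Sigma^+$ belongs to $S_{\lambda(v)}$. Hence (V3) is equivalent to
$$f_x(v^k)=f_x(v)\quad\text{for all }x\in X,\ v\in S_x,\ k\ge1. \tag{3}$$

For $s,t\in S_x$, the equality $\lambda(ts)=x$ implies $\lambda(st)=s\cdot x=x$, and symmetrically. So $f_x(st)=f_x(ts)$ on the semigroup $S_x$. By Lemma 10, it suffices to check (3) for the words $b$ supplied by Lemma 11.

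For each such $b$, the function $j\mapsto f_x(b^{j+1})-f_x(b)$ has a unary MA of dimension $d+1$. It is therefore enough to check $k\le d+1$. A failure gives the witness $b,b^k$. ◀

A language $K\subseteq\Sigma^+$ is *cyclic* [8] if $st\in K\iff ts\in K$ and $v\in K\iff v^k\in K$ always hold. Taking two classes and the trivial action gives the following. For DFAs it follows from [10].

▶ **Corollary 12.** *It is decidable in polynomial time whether an unambiguous finite automaton accepts a cyclic language.*

## 7 Learning PMAs in Polynomial Time With MQs and Proper EQs

▶ **Theorem 13.** *There is a deterministic algorithm that learns every regular ω-language $L$ using MQs and at most $n(L)+d(L)-1$ EQs. Every hypothesis is a PMA, and the last one is the minimum PMA of $L$. The running time is polynomial in $n(L)$, $d(L)$, $|\Sigma|$ and the length of the longest counterexample.*

**Proof.** The algorithm finds the classes in the manner of $\mathbf{L}^*$, run from right to left. It finds the matrices in the manner of Beimel et al. [7]. It uses Theorem 9 to correct its own invalid candidates before the teacher sees them.

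*Data.* The learner keeps a finite set $U$ of words, with $\varepsilon\in U$. The *signature* of an ultimately periodic word $w$ is $\sigma(w)=([uw\in L])_{u\in U}$. The learner also keeps a set $R$ of ultimately periodic words with distinct signatures. Thus $|R|\le n(L)$.

For a signature $x$, let $F_x(v)=[v\neq\varepsilon\text{ and }\sigma(v^\omega)=x]$. A *test* is a function $s\mapsto F_x(st)$ with $t\in\Sigma^*$. It is stored together with the current $U$, so it does not change when $U$ grows. A test can be evaluated by MQs. It belongs to $W_L$, since $F_x$ is a sum of functions $f^L_y$.

Finally, the learner keeps words $s_1=\varepsilon,s_2,\dots,s_k$ and tests $g_1,\dots,g_k$ such that the matrix $H=(g_j(s_i))_{i,j}$ is invertible. The tests are then linearly independent, so $k\le d(L)$.

Initially $U=\{\varepsilon\}$ and $R=\{a^\omega\}$ for some letter $a$. We take $k=1$ and $g_1(s)=F_{\sigma(a^\omega)}(sa)$, so that $H=(1)$.

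*The candidate.* A round begins by adding $aw$ to $R$ as long as some $w\in R$ and letter $a$ produce a new signature $\sigma(aw)$. Then let $X=\sigma(R)$, and put $a\cdot\sigma(w)=\sigma(aw)$ for $w\in R$. Let $I$ consist of the signatures whose entry at $\varepsilon$ is $1$. With $H_a=(g_j(s_ia))_{i,j}$, put
$$\alpha=(1,0,\dots,0),\qquad\mu(a)=H_aH^{-1},\qquad\beta_x=(F_x(s_i))_{i\le k}.$$
Let $f_x$ denote the outputs of this candidate.

*Three ways to make progress.*

**Add.** If $\sigma(w)\notin X$, put $w$ in $R$.

**Split.** Suppose that $\sigma(w)\in X$ but $\sigma(aw)\ne a\cdot\sigma(w)$. Let $w'\in R$ have the same signature as $w$. Then $\sigma(aw)\neq\sigma(aw')$, say at the entry $u$. Put $ua$ in $U$ and $w$ in $R$. The signatures of the words in $R$ are again distinct.

**Extend.** Suppose that $f_x(v)\neq F_x(v)$, where $v=a_1\cdots a_m$. For $0\le i\le m$ let
$$D_i=\sum_{j=1}^k\big(\alpha\mu(a_1\cdots a_i)\big)_j\;F_x(s_j\,a_{i+1}\cdots a_m).$$
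Since $D_0=F_x(v)$ and $D_m=f_x(v)$, there is an $i$ with $D_i\ne D_{i+1}$. Put $a=a_{i+1}$ and $g(s)=F_x(s\,a_{i+2}\cdots a_m)$. The difference $D_i-D_{i+1}$ is a linear combination of the numbers
$$e_j=g(s_ja)-\sum_l\mu(a)_{jl}\,g(s_l),$$
so some $e_j$ is nonzero. Append the word $s_ja$ and the test $g$. Because $H_a=\mu(a)H$, subtracting a combination of the old rows turns the new row into $(0,\dots,0,e_j)$. Hence the enlarged matrix is invertible.

Each of the three operations increases $|R|+k$.

*Completing a round.* Call $v\in\Sigma^+$ *confirmed* if $\sigma(v^\omega)\in X$ and $f_x(v)=F_x(v)$ for every $x\in X$. This can be checked by MQs. An unconfirmed word permits Add or Extend. A confirmed word satisfies (V1), with $\lambda(v)=\sigma(v^\omega)$. The empty word also satisfies (V1), since $f_x(\varepsilon)=F_x(\varepsilon)=0$.

The learner runs the test of Theorem 9. Suppose first that it returns a witness. If some word of the witness is unconfirmed, the learner makes progress. Otherwise the witness does not violate (V1). It does not violate (V3) either, since $(v^j)^\omega=v^\omega$. So it violates (V2), that is,
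$$\sigma\big(a(va)^\omega\big)\ne a\cdot\sigma\big((va)^\omega\big),$$
and Split applies.

Suppose instead that the candidate is valid. The learner submits it in an EQ and stops if it is correct. Otherwise let $(u,v)$ be the counterexample. If $v$ is unconfirmed, the learner makes progress. If $v$ is confirmed, then $\sigma(v^\omega)=\lambda(v)$, whereas $\sigma(uv^\omega)$ and $u\cdot\lambda(v)$ differ at the entry $\varepsilon$. Take the shortest suffix $au'$ of $u$ with $\sigma(au'v^\omega)\ne au'\cdot\lambda(v)$. Then Split applies to $w=u'v^\omega$ and $a$.

*Complexity.* The quantity $|R|+k$ starts at $2$, grows in every round but the last, and never exceeds $n(L)+d(L)$. So there are at most $n(L)+d(L)-1$ rounds. The last candidate is a PMA for $L$ with at most $n(L)$ classes and dimension at most $d(L)$. By Theorem 5 it is the minimum PMA.

Witnesses have length polynomial in $n(L)+d(L)$. Let $M$ bound the lengths of all witnesses and counterexamples. Words in $U$ have length less than $n(L)$, and the $s_i$ have length less than $d(L)$. Tests use suffixes of length at most $M$, and members of $R$ have encodings of length $O(M+n(L))$. By Cramer's rule, the entries of $\mu(a)$ are quotients of determinants of $k\times k$ matrices over $\{0,1\}$. All steps therefore take polynomial time. ◀

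Combining this with Theorem 7 gives the following.

▶ **Corollary 14.** *If $L$ is accepted by a SUBA with $n$ states, its minimum PMA can be learned in time polynomial in $n$, $|\Sigma|$ and the length of the longest counterexample. The learner asks at most $2n^2+n+2$ EQs, each about a PMA.*

## 8 Verification With PMAs

Every hypothesis of the learner can be used directly in the usual verification tasks.

▶ **Theorem 15.** *For PMAs, the following take polynomial time: complementation, binary union and intersection, emptiness, inclusion, equivalence, minimization, and deciding whether the language of a given NBA is contained in that of a given PMA.*

**Proof.** To complement, replace $I$ by $X\setminus I$. For union and intersection, use the classes $X\times X'$ and the outputs $f_xf'_{x'}$. Emptiness, inclusion and equivalence then follow from Lemma 4 and Fact 1, with counterexamples of polynomial length. To minimize, run the learner of Theorem 13 and answer its queries from the given PMA.

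Given an NBA, let $N(u\$v)$ count the pairs consisting of a path on $u$ from an initial state to some state $q$, and a loop on $v$ at $q$ through a final state. This function has an MA of polynomial dimension. An ultimately periodic word is accepted exactly when one of its encodings has $N>0$. Let $h$ be the MA of Lemma 4 for the complement of the PMA. The inclusion holds if and only if the product of $N$ and $h$ vanishes. ◀

Polynomial time model checking of Markov chains is known for unambiguous Büchi automata [5]; see also [6] for families of automata. A PMA has no paths to count, but its matrices can be averaged.

▶ **Theorem 16.** *Given a PMA $\mathcal{P}$ and a finite labeled Markov chain with rational probabilities, the probability that the chain emits a word of $[\![\mathcal{P}]\!]$ can be computed in polynomial time.*

**Proof.** First minimize $\mathcal{P}$. The vectors $\alpha\mu(s)$ and the vectors $\mu(t)\beta_x$ then span the whole space. So $\mu(w)$ is determined by finitely many values $f_x(swt)\in\{0,1\}$, and the set $\mu(\Sigma^*)$ is finite.

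Let $L_x$ be the language obtained by taking $I=\{x\}$. These regular languages partition $\Sigma^\omega$, and $aw\in L_x$ exactly when $w\in L_y$ for some $y$ with $a\cdot y=x$. Both statements hold on ultimately periodic words, and hence on all words.

Let $P_a(q,q')$ be the probability of emitting $a$ and moving from $q$ to $q'$. Let $\pi_q(x)$ be the probability of $L_x$ from $q$. Then
$$\pi_q(x)=\sum_{a,q'}P_a(q,q')\sum_{y\,:\,a\cdot y=x}\pi_{q'}(y).$$
Choose one state in each bottom strongly connected component of the chain. A chosen state is reached almost surely, so these equations determine all values from those at the chosen states. It remains to compute $\pi_q(x)$ for a chosen state $q$.

Let $z_1,z_2,\dots$ be the labels of the successive excursions from $q$ back to $q$. They are independent and identically distributed. The matrix $E=\mathbb{E}[\mu(z_1)]$ is obtained from the linear equations given by conditioning on the first step. These equations have a unique solution, since $\mu(\Sigma^*)$ is bounded and $q$ is revisited almost surely. We claim that
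$$\pi_q(x)=\lim_{k\to\infty}\Pr[(z_1\cdots z_k)^\omega\in L_x]=\lim_{k\to\infty}\alpha E^k\beta_x .$$

The second equality follows from independence. For the first, consider the product of the chain with a deterministic Muller automaton for $L_x$. With probability tending to $1$, the first $k$ excursions have two properties:

- from the initial product state they lead into some bottom component $C$;
- from every product state over $q$ that lies in a bottom component, they visit all of that component.

In this event, repeating these excursions forever visits exactly the states of $C$ infinitely often. Almost surely the random path does the same, so the two words are classified alike. This proves the claim.

Finally, the limit is the value at $t=1$, after cancellation, of the rational function $(1-t)\,\alpha(\mathrm{Id}-tE)^{-1}\beta_x$. It can be computed in polynomial time. ◀

## 9 Discussion

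PMAs give the regular ω-languages a canonical form that can be recognized, minimized and properly learned in polynomial time, and that is at most quadratically larger than any SUBA. Theorem 6 shows that the representation proposed in [2, 3] has no proper polynomial time learner unless P = NP. Lemma 10 explains the role of the field. Modulo 2 the argument controls only the exponent 2, whereas integer relations control all prime exponents at once.

Because PMAs and deterministic automata are incomparable in size, our results do not give a learner that is polynomial in the size of a deterministic Büchi or parity automaton. Nor do they provide NBAs of polynomial size as hypotheses, as asked in [2]. It would be useful to know the exact cost of translating PMAs into NBAs, and whether a properly learnable class can be as succinct as both PMAs and deterministic weak automata while retaining a canonical form.
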